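# A Cube-Root Barrier for Optimally Tuned Hard-Tube Support Vector Regression on Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hard-tube Support Vector Regression (SVR) selects the smallest readout that fits each of $P$ training labels within a tolerance $\varepsilon$. Replica calculations indicate that optimally tuned ridge regression generalizes better than optimally tuned SVR. We determine how large the gap can be. We assume Gaussian features of finite total variance, a target of finite norm, independent Gaussian noise, and a tolerance that may depend on the data distribution but not on the training set. No fixed representation with a nonzero target gives SVR an excess error of order $(P\log^2P)^{-1/3}$ at all large $P$, whereas ridge regression always reaches $O(P^{-1/2})$. This barrier is sharp: appending weak task-irrelevant coordinates to any finite-dimensional representation attains it up to an arbitrarily slowly diverging factor. For eigenvalues $i^{-a}$ with $a>1$, the optimal excess error is asymptotic to $(1-1/a)/\log P$ in units of the noise variance. The gap in total error, however, is small. As sample size and dimension diverge at bounded signal-to-noise ratio, optimal SVR is within a factor $C_*\approx1.319$ of optimal ridge regression for every covariance, and $C_*$ cannot be lowered.

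## I. Introduction

A decoder of a continuous variable must cope with variability that is unrelated to the task. In $\varepsilon$-insensitive SVR [1], this is done by accepting any prediction within $\varepsilon$ of its label. Canatar and Chung [2] derived replica learning curves for this decoder on Gaussian representations and showed that the tube size acts as a regularizer. They then compared two tuned methods: SVR with zero training error and the best $\varepsilon$, and ridge regression with the best penalty. They found that ridge regression generalizes better.

This leaves open how far the learning curve of SVR can be improved by a favorable representation, and how much can be lost on an unfavorable one. Both questions range over all covariances. The first also lies outside the usual thermodynamic limit, because the representation stays fixed while the sample size grows.

We answer both questions for Gaussian data, with $\varepsilon$ tuned to the distribution as in [2].

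Sec. II reviews related work, and Sec. III defines the model and recalls its mean-field equations.

Sec. IV treats the excess error. Finite-dimensional representations and power-law spectra allow only logarithmic learning. Suitable task-irrelevant variability produces a power law, and the best exponent that can hold at all large sample sizes is $1/3$. We also identify the logarithmic correction.

Sec. V treats the total error. At bounded signal-to-noise ratio, we find the exact asymptotic worst-case ratio between optimal SVR and optimal ridge regression.

The proofs are in the appendices and do not use replicas.

## II. Background

Two lines of work are closest to ours.

The first gives exact asymptotics for SVR when the sample size is proportional to the dimension. Sifaou, Kammoun and Alouini [3] proved formulas for the feasibility threshold and the risk with isotropic features, and studied optimal tuning. Loureiro et al. [4] treated convex losses with general Gaussian covariance. Canatar and Chung [2] derived equations for the optimal hyperparameters, and Slatton, Chou and Chung [5] extended regression capacity to manifolds. To our knowledge, these works give neither a limit on learning rates over all spectra nor a worst-case comparison with ridge regression.

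The second concerns interpolation, which is the case $\varepsilon=0$. Bartlett, Long, Lugosi and Tsigler [6] showed that many weak directions can absorb noise harmlessly. Kobak, Lomond and Sanchez [7] observed that appending such directions imitates a ridge penalty. Our construction uses this mechanism, and our lower bound splits the spectrum into a head and a tail as in [6]. Dimension-free ridge asymptotics appear in [8], and interpolation with power-law spectra in [9]. Zhou, Simon, Vardi and Srebro [10] bounded the cost of interpolation relative to tuned ridge regression using mean-field formulas. Sec. V asks the analogous question for a tuned tube.

Our probabilistic tool is Gordon's inequality and its convex converse [11, 12]. We apply it on a norm ball, as in [13], and locate the error through convexity in one radial variable, in the spirit of [14].

## III. Theoretical Framework

### A. Model

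A *model* consists of features and labels
$$
\psi\sim\mathcal N(0,\Sigma),\qquad y=w_*\cdot\psi+\xi,\qquad \xi\sim\mathcal N(0,E_\infty),
$$
where $\xi$ is independent of $\psi$ and $E_\infty>0$. The jointly Gaussian model of [2] takes this form when the label is regressed on the observed features. The dimension $N$ may be finite or infinite. We take $\Sigma=\mathrm{diag}(\lambda_1\ge\lambda_2\ge\dots>0)$ with $\sum_i\lambda_i<\infty$ and $|w_*|<\infty$. The signal variance is $V=|\Sigma^{1/2}w_*|^2$.

Given $P$ independent samples, hard-tube SVR returns
$$
\hat w_\varepsilon=\arg\min\{|w| : |y^\mu-w\cdot\psi^\mu|\le\varepsilon\ \text{ for all }\mu\le P\}. \tag{1}
$$
Ridge regression returns the minimizer $w_\lambda$ of $\sum_\mu(y^\mu-w\cdot\psi^\mu)^2+\lambda|w|^2$. The generalization error and the normalized excess error of SVR are
$$
E_g(w)=E_\infty+|\Sigma^{1/2}(w-w_*)|^2,\qquad \Delta_\varepsilon=E_g(\hat w_\varepsilon)/E_\infty-1 .
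$$
Only tubes with zero training error are eligible, so both errors are set to $\infty$ when (1) is infeasible. For $N=\infty$, every tube is almost surely feasible.

The best chance of reaching excess error $\delta$ is
$$
\Pi_P(\delta)=\sup_{\varepsilon\ge0}\ \mathbb P(\Delta_\varepsilon\le\delta).
$$
The supremum covers any choice of $\varepsilon$ based on $P$, on the model, or on independent data without reference to the training set.

### B. Mean-field equations

For an effective regularization $\kappa>0$, put $a_i=\lambda_i/(\lambda_i+\kappa)$ and
$$
m=\sum_i a_i,\qquad d=\sum_i a_i^2,\qquad B=\sum_i\lambda_i(1-a_i)^2w_{*i}^2 . \tag{2}
$$
For a standard normal $G$ and $t\ge0$, put
$$
f(t)=\mathbb P(|G|>t),\qquad q(t)=\mathbb E(|G|-t)_+^2,\qquad g(t)=q(t)/f(t).
$$
In these variables, the equations of [2] read
$$
E_g^{\rm SVR}=\frac{E_\infty+B}{1-g(t)\,d/m}\quad\text{with } Pf(t)=m,\qquad\qquad E_g^{\rm ridge}=\frac{E_\infty+B}{1-d/P}. \tag{3}
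$$
Here $m\le P$, and $t$ is the effective tube size.

Since $g\sim1/\log(1/f)$ for wide tubes, SVR with $P\gg m$ samples behaves like ridge regression with only $m\log(P/m)$ samples. We use (3) only as a guide. Appendix B proves the one-sided versions that we need.

## IV. Optimal Learning Curves

### A. Finite-dimensional and power-law representations

When $d$ and $m$ are comparable, (3) predicts logarithmic learning at best.

**Theorem 1.** *Fix a model with $w_*\ne0$ and let $P\to\infty$.*

*(a) If $N<\infty$, then $\Pi_P(\delta_P)\to0$ whenever $\delta_P=o(1/\log P)$.*

*(b) If $N=\infty$ and $\lambda_i=i^{-a}$ with $a>1$, then $\Pi_P(c/\log P)$ tends to $1$ for $c>1-1/a$ and to $0$ for $c<1-1/a$.*

Thus a power-law spectrum does not give SVR a power-law learning curve, however smooth the target is.

### B. A barrier for every representation

Other spectra can make $d/m$ very small at selected values of $\kappa$, and the tube size can hold the decoder at such a value as $P$ grows. Our main result limits what this can achieve. Let
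$$
e_P=(P\log^2P)^{-1/3}.
$$

**Theorem 2.** *For every fixed model with $w_*\neq0$ and every constant $C$,*
$$
\liminf_{P\to\infty}\ \Pi_P(Ce_P)=0 .
$$

Equivalently, along some sequence of sample sizes, $\Delta_\varepsilon/e_P\to\infty$ in probability for every deterministic choice of tube sizes. On the same model, ridge regression with $\lambda=\sqrt P$ has excess error $O(P^{-1/2})$ in probability (Appendix D.3).

The exponent has a simple heuristic explanation. Consider a low-dimensional signal and a block of $D$ weak nuisance directions. If the decoder uses the block only to absorb noise, the best choice is $m\approx\sqrt D$, and the error is about $1/(\sqrt D\log P)$. If it fits the block and uses still weaker directions to absorb noise, the error is at least about $D/P$. At the sample size where these two errors cross, both equal $e_P$. The proof shows that a spectrum avoiding all such bottlenecks would have infinite total variance.

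### C. Task-irrelevant variability attains the barrier

**Theorem 3.** *Take any finite-dimensional model and any sequence $\omega_P\to\infty$. One can append independent Gaussian coordinates, with zero target weights and arbitrarily small total variance, so that the resulting fixed model satisfies*
$$
\Pi_P(\omega_Pe_P)\to1 .
$$

Neither the exponent nor the logarithm in Theorem 2 can therefore be improved. The appended coordinates carry no information about the label, yet they turn the logarithmic curve of Theorem 1(a) into a power law.

Tuning is essential here: at $\varepsilon=0$, no fixed model with $w_*\ne0$ has a power-law rate at all large $P$ (Appendix C.2).

Two restrictions in Theorem 2 are also necessary. The constructed model has excess error at most $\log^2P/P$ along a subsequence, so the lower limit cannot be replaced by a limit. Moreover, an oracle that sees the training noise must be excluded. For $N=1$, the choice $\varepsilon=\max_\mu|\xi^\mu|$ returns $w_*$ exactly with probability $1/2$.

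## V. Comparison with Optimal Ridge Regression

The slow rates above concern an error that is small compared with $E_\infty$. For the total error, the ratio of the two expressions in (3) at equal $\kappa$ is $(1-f\rho)/(1-g\rho)$, where $\rho=d/m\le1$. This suggests the constant
$$
C_*=\max_{t>0}\frac{1-f(t)}{1-g(t)} .
$$
The ratio tends to $1$ at both ends of its range. Numerical evaluation gives $C_*\approx1.319$, attained at $t_*\approx1.36$.

**Theorem 4.** *Let $\eta>0$.*

*(a) Consider any sequence of models with $P\to\infty$, $N\to\infty$ and $V/E_\infty$ bounded. The relative growth of $P$ and $N$ is arbitrary, and $N=\infty$ is allowed. There are deterministic tube sizes $\varepsilon_P$ such that, with probability tending to one,*
$$
E_g(\hat w_{\varepsilon_P})\le(C_*+\eta)\,\inf_{\lambda>0}E_g(w_\lambda).
$$

*(b) Let $\Sigma=I_N$ and $N=\lfloor f(t_*)P\rfloor$, and let $V/E_\infty$ be a sufficiently large constant depending on $\eta$. Then*
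$$
\sup_{\varepsilon\ge0}\ \mathbb P\Big(E_g(\hat w_\varepsilon)\le(C_*-\eta)\inf_{\lambda>0}E_g(w_\lambda)\Big)\to0 .
$$

In (a), the ridge penalty is chosen by an oracle that sees the realized test error. The worst case in (b) is the isotropic toy model of [2], with weak variability and load $P/N\approx5.7$.

## VI. Discussion

On Gaussian data, the tube size is an adequate substitute for a ridge penalty when performance is measured by total error. Under the conditions of Theorem 4, it costs at most about 32%. It is a poor substitute when performance is measured by the approach to the noise floor. Ridge regression always has exponent at least $1/2$, while hard-tube SVR cannot sustain an exponent above $1/3$.

These results also bear on the use of SVR to compare representations. Two representations with the same signal and the same irreducible error can have logarithmic and polynomial learning curves, respectively, because of variability with arbitrarily small total variance.

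Our proofs use Gaussian features and Gaussian noise. They do not cover soft-margin SVR, or tube sizes selected using the training set, as in cross-validation.

## Appendix A: Problem Setup

Rescale the labels so that $E_\infty=1$. Write $b=b(w)=\Sigma^{1/2}(w-w_*)$ and $r(s)=\sqrt{1+s^2}$. Then $E_g(w)=r(|b|)^2$, and the vector of residuals is $\xi-Zb$. Here $\xi\in\mathbb R^P$ and the $P\times N$ matrix $Z$ have independent standard normal entries. We abbreviate "with probability tending to one" by w.h.p.

The quantities in (2) are continuous in $\kappa$. Both $m$ and $d$ decrease from $N$ to $0$, and $d\le m$. The bias $B$ increases from $0$ to $V$, and $B\le\kappa|w_*|^2$.

### 1. Scalar functions

Given $|G|>t$, the overshoot $u=|G|-t$ has density proportional to $e^{-tu-u^2/2}$. It is stochastically decreasing in $t$. As $t\to\infty$, the variable $tu$ converges with all moments to a unit exponential. Hence $g$ decreases strictly from $1$ to $0$, and
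$$
g\sim\frac2{t^2}\sim\frac1{\log(1/f)}\ \ (t\to\infty),\qquad g\asymp\frac1{\log(e/f)},\qquad \mathbb E(|G|-t)_+^4\le Cfg^2 . \tag{A1}
$$

The function $r\mapsto\|(r|G|-\varepsilon)_+\|_{L^2}=r\sqrt{q(\varepsilon/r)}$ is convex. By Gaussian integration by parts, its derivative is $\sqrt{f/g}$ evaluated at $\varepsilon/r$. Therefore
$$
f/g\ \text{ is nonincreasing in } t,\qquad f\le g. \tag{A2}
$$

### 2. Gaussian comparison

We use the following theorem [11, 12]. Let $\mathcal K\subset\mathbb R^N$ and $\mathcal U\subset\mathbb R^P$ be compact, let $\chi$ be continuous, and let $z,h$ be independent standard Gaussian vectors. Put
$$
\Phi=\min_{b\in\mathcal K}\max_{u\in\mathcal U}\big[-u\cdot Zb+\chi(u)\big],\qquad
\phi=\min_{b\in\mathcal K}\max_{u\in\mathcal U}\big[\,|b|\,z\cdot u-|u|\,h\cdot b+\chi(u)\big].
$$
Then $\mathbb P(\Phi<c)\le2\,\mathbb P(\phi\le c)$. If both sets are convex and $\chi$ is concave, then also $\mathbb P(\Phi>c)\le2\,\mathbb P(\phi\ge c)$.

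For $N=\infty$, we use only closed subsets of the compact ellipsoids $\{b(w):|w|\le R\}$. Apply the theorem to their projections on the first $n$ coordinates. Since $\sum_i\lambda_i<\infty$, the quantities $Zb$, $h\cdot b$ and $|b|$ converge uniformly, almost surely. Both inequalities therefore pass to the limit.

### 3. Locating the error

Fix $\xi$ and a nonempty compact convex set $\mathcal C\subset\mathbb R^P$. Define
$$
X(s)=\operatorname{dist}(\xi+sz,\mathcal C),\qquad S(s)=\big(\mathbb E_zX(s)^2\big)^{1/2}.
$$
Both functions are convex. The function $S$ is even, so it is nondecreasing for $s\ge0$.

**Lemma 1.** *Let $\kappa,\tau,x>0$ and $s=\sqrt{B+\tau^2d}$. Suppose that, for some $s_1\ge0$,*
$$
S(s+x\tau)+xs\le\tau m, \tag{A3}
$$
$$
S(s_1)\ge\tau m+\frac s\tau(s_1-s)+x(s+s_1). \tag{A4}
$$
*Then the following holds with probability at least $1-C/x^2$ over $Z$, where $C$ is absolute. The minimum-norm $w$ with $\xi-Zb(w)\in\mathcal C$ exists, and $|b(w)|$ lies strictly on the same side of $s_1$ as $s$. This holds simultaneously with $\mathcal C$ replaced by any closed convex superset contained in its $xs/4$-neighborhood.*

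*Proof.* We may assume that $x$ exceeds a large absolute constant. Put $x_0=x/6$ and $c_i=-(1-a_i)\sqrt{\lambda_i}\,w_{*i}$, so that $|c|^2=B$. Consider the point
$$
w_i^\circ=a_iw_{*i}+\frac{\tau\sqrt{\lambda_i}\,h_i}{\lambda_i+\kappa},\qquad b_i^\circ=c_i+\tau a_ih_i .
$$
It satisfies $\kappa w^\circ=\Sigma^{1/2}(\tau h-b^\circ)$. Thus, for every $w$,
$$
(\tau h-b^\circ)\cdot(b-b^\circ)=\kappa\, w^\circ\cdot(w-w^\circ)\le\tfrac\kappa2\big(|w|^2-|w^\circ|^2\big). \tag{A5}
$$

The variable $h\cdot b^\circ$ has mean $\tau m$ and variance at most $2s^2$. The variable $|b^\circ|^2$ has mean $s^2$ and variance at most $4\tau^2s^2$. Also
$$
\kappa|w^\circ|^2=\text{const}-2\tau\sum_i a_ic_ih_i+\tau^2\sum_i a_i(1-a_i)h_i^2
$$
has variance at most $4\tau^2s^2$. With probability at least $1-10/x_0^2$, these three variables are within $x_0s$, $x_0\tau s$ and $x_0\tau s$ of their means, respectively. Call this event $\mathcal H$.

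Define a deterministic radius by $\kappa R^2=\kappa\,\mathbb E|w^\circ|^2+x_0\tau s$. On $\mathcal H$, we have $|w^\circ|\le R$ and $|b^\circ|\le s+x_0\tau$. Moreover, (A5) gives, for all $|w|\le R$,
$$
h\cdot b\le U(|b|),\qquad U(v):=\tau m+\frac s\tau(v-s)+3x_0s+x_0v . \tag{A6}
$$
For each fixed $w$, the event $h\cdot b\ge0$ has probability at least $1/2$ and so meets $\mathcal H$. Hence $U(|b|)\ge0$ whenever $|w|\le R$.

Next, $X(v)$ is $v$-Lipschitz in $z$. The Gaussian Poincaré inequality gives $\mathbb E(X(v)-S(v))^2\le2\operatorname{Var}X(v)\le2v^2$. Apply this at $v=s$, at $v=s_1$, and at $v=|b^\circ|$, which is independent of $z$ and has second moment $s^2$. With probability at least $1-6/x_0^2$,
$$
X(s)\le S(s)+x_0s,\qquad X(s_1)\ge S(s_1)-x_0s_1,\qquad X(|b^\circ|)\le S(|b^\circ|)+x_0s .
$$
Together with $\mathcal H$, (A3) and (A4), these inequalities imply
$$
X(|b^\circ|)\le h\cdot b^\circ,\qquad X(s)\le U(s),\qquad X(s_1)\ge U(s_1)+xs/2. \tag{A7}
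$$

Now apply the comparison theorem with $\mathcal U$ the unit ball and $\chi(u)=u\cdot\xi-\sup_{v\in\mathcal C}u\cdot v$. The inner maximum in $\Phi$ is $\operatorname{dist}(\xi-Zb,\mathcal C)$. The inner maximum in $\phi$ is at most $(X(|b|)-h\cdot b)_+$, with equality when $X(|b|)>0$.

First take $\mathcal K=\{b(w):|w|\le R\}$. By (A7), the point $b^\circ$ gives $\phi=0$. Letting $c\downarrow0$ in the convex comparison shows that a feasible $w$ with $|w|\le R$ exists, except with probability $C/x^2$.

Then restrict $\mathcal K$ to those points for which $|b|$ is at or beyond $s_1$, as seen from $s$. If this set is empty, we are done. Otherwise, convexity of $X-U$ and (A7) give $X(|b|)\ge U(|b|)+xs/2>0$ on it. By (A6), $\phi\ge xs/2$. Thus $\Phi\ge xs/3$, except with probability $C/x^2$.

For each of the allowed supersets of $\mathcal C$, the minimum-norm solution has norm at most $R$, and its residual is within $xs/4$ of $\mathcal C$. It therefore lies outside the restricted set. ∎

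### 4. Padding a finite model

For some lower bounds, we append to a finite model coordinates with eigenvalues $\theta2^{-j}$, $j\ge1$, and zero target weights. For a fixed training set, the ridge error at each $\lambda>0$ converges to its original value as $\theta\to0$.

The SVR error also converges whenever the original problem is feasible. Indeed, the padded solutions have norm at most $|\hat w_\varepsilon|$. Every limit point of their first $N$ coordinates is feasible for the original problem, and so equals $\hat w_\varepsilon$. The appended coordinates contribute $O(\theta)$ to the error.

It thus suffices to prove a lower bound for the padded models with arbitrary $\theta=\theta_P>0$.

## Appendix B: One-Sided Mean-Field Bounds

Take $\mathcal C=[-\varepsilon,\varepsilon]^P$. Integration by parts gives
$$
S(s)^2=\sum_\mu\mathbb E_G(|\xi^\mu+sG|-\varepsilon)_+^2,\qquad S'(s)=\frac{sM(s)}{S(s)},\qquad M(s):=\sum_\mu\mathbb P_G(|\xi^\mu+sG|>\varepsilon).
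$$
Put $r=r(s)$ and $t=\varepsilon/r$. Over $\xi$, the sums $S^2$ and $M$ have means $Pr^2q(t)$ and $Pf(t)$. By (A1), their relative variances are $O(1/(Pf(t)))$. Hence, for deterministic $s$ and $\varepsilon$ with $Pf(t)\to\infty$,
$$
S\simeq r\sqrt{Pq(t)},\qquad M\simeq Pf(t),\qquad S'\simeq\frac sr\sqrt{\frac{Pf(t)}{g(t)}}, \tag{B1}
$$
with relative errors $O_{\mathbb P}((Pf(t))^{-1/2})$.

In the next two propositions, the model and all parameters may depend on $P$, except for the constant $\eta\in(0,1)$.

### 1. Upper bound

**Proposition 1.** *Suppose that $Pf(t)\to\infty$ and $m\le(1+o(1))Pf(t)$. Let $s_0,\tau_0>0$ solve*
$$
s_0^2=B+\tau_0^2d,\qquad \tau_0m=r(s_0)\sqrt{Pq(t)} . \tag{B2}
$$
*Let $s_1\ge(1+\eta)s_0$ be bounded, and assume that $\tau_0=o(s_1)$ and $s_0=o(\tau_0m)$. Then $\Pi_P(s_1^2)\to1$.*

When $\gamma:=Pq(t)d/m^2<1$, the solution of (B2) is given by $r(s_0)^2=(1+B)/(1-\gamma)$.

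*Proof.* Choose $\delta\to0$ and $x\to\infty$ so slowly that
$$
\delta^2Pf(t)\to\infty,\qquad x\tau_0=o(s_1),\qquad xs_0=o(\delta\tau_0m).
$$
Put $s^+=s_0+x\tau_0$. Define $t'>t$ by $r(s^+)\sqrt{Pq(t')}=(1-\delta)\tau_0m$, and set $\varepsilon=r(s^+)t'$.

Since $g$ decreases, $f(t')/f(t)\ge q(t')/q(t)\to1$. Therefore
$$
\sqrt{\frac{Pf(t')}{g(t')}}=\frac{Pf(t')}{\sqrt{Pq(t')}}\ge(1-o(1))\frac{r(s_0)}{\tau_0}. \tag{B3}
$$

Given $\xi$, set $\tau=(S(s^+)+xs_0)/m$ and $s^2=B+\tau^2d$. By (B1), w.h.p. both $\tau/\tau_0$ and $s/s_0$ lie in $[1-2\delta,1]$. Then (A3) holds by monotonicity of $S$.

Let $s_2=(s_0+s_1)/2$, which exceeds $s^+$ for large $P$. By (B1), (A2) and (B3),
$$
S'(v)\ge(1-o_{\mathbb P}(1))\,\frac v{r(v)}\,\frac{r(s_0)}{\tau_0}\qquad\text{for } v\in\{s^+,s_2\}.
$$
The derivative of $v/r(v)$ is bounded away from zero on bounded intervals, and $s_2-s_0\ge\eta s_1/4$. Convexity of $S$ therefore gives, w.h.p. and for a constant $c>0$,
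$$
S(s_1)-S(s^+)\ge S'(s^+)(s_2-s^+)+S'(s_2)(s_1-s_2)\ge\frac{s_0(s_1-s_0)+cs_1^2}{\tau_0}.
$$
For (A4), it suffices that the left side be at least
$$
\frac s\tau(s_1-s)+3xs_1=\frac{s_0(s_1-s_0)+o(s_1^2)}{\tau_0}.
$$
So (A4) holds w.h.p., and Lemma 1 applies. ∎

### 2. Lower bound

**Proposition 2.** *Let $N=\infty$, and let $s$ be bounded with $0<s^2<V$. Define $\kappa_s$ by $B(\kappa_s)=s^2$, put $d_*=d(\kappa_s)$, and assume that*
$$
\sqrt{d_*}\,/\,(1+s^2\log P)\to\infty .
$$
*Suppose that $\mathbb P(\Delta_\varepsilon\le(1-\eta)^2s^2)$ stays bounded away from zero for some deterministic $\varepsilon=\varepsilon_P$. Then, for all large $P$, there are $\kappa<\kappa_s$ and $t\ge0$ such that*
$$
Pf(t)\to\infty,\qquad m\le(1+o(1))Pf(t),\qquad s^2=B+(1+o(1))\,r(s)^2\,\frac{Pq(t)\,d}{m^2}. \tag{B4}
$$
*In particular,*
$$
s^2\ge(1-o(1))\,r(s)^2\,g(t)\,d/m,\qquad g(t)\ge(1-o(1))/\log P . \tag{B5}
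$$
*If $\varepsilon=0$, then $t=0$.*

*Proof.* Choose $x\to\infty$ with $x(1+s^2\log P)=o(\sqrt{d_*})$. Put
$$
\nu=x/\sqrt{d_*},\qquad s^+=(1+\nu)s,\qquad s_1=(1-\eta)s,\qquad t=\varepsilon/r(s^+).
$$
For $\kappa<\kappa_s$, define $\tau=\sqrt{(s^2-B)/d}$. Then $\tau\le s/\sqrt{d_*}$, so $s+x\tau\le s^+$.

The product $\tau m$ tends to $0$ as $\kappa\uparrow\kappa_s$. It tends to $\infty$ as $\kappa\downarrow0$, because $m/\sqrt d\ge\sqrt m$. Given $\xi$, choose the largest $\kappa$ with
$$
\tau m=S(s^+)+xs . \tag{B6}
$$
Then (A3) holds.

Suppose that $s/\tau\ge(1+\sqrt\nu)S'(s^+)$. For large $P$, convexity gives
$$
S(s^+)-S(s_1)+3xs\le\frac{s^2}\tau\Big(\frac{\eta+\nu}{1+\sqrt\nu}+3\nu\Big)\le\frac{\eta s^2}\tau ,
$$
which implies (A4). For such $\xi$, Lemma 1 bounds the conditional probability of $\Delta_\varepsilon\le s_1^2$ by $C/x^2$. Hence, with probability bounded away from zero,
$$
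\sqrt{d_*}\le s/\tau<(1+\sqrt\nu)\,S'(s^+). \tag{B7}
$$

We next show that $Pf(t)\to\infty$. Differentiating $S^2$ and applying Cauchy–Schwarz gives
$$
S'(s^+)^2\le\sum_\mu\mathbb E_G\big[G^2;\ |\xi^\mu+s^+G|>\varepsilon\big].
$$
For $Y=(\xi^\mu+s^+G)/r(s^+)$, we have $\mathbb E[G^2\mid Y]\le1+(s^+)^2Y^2$. It follows that
$$
\mathbb E\,S'(s^+)^2\le CPf(t)(1+s^2t^2).
$$
If $Pf(t)$ were bounded along a subsequence, then $f(t)\le e^{-t^2/2}$ would give $Pf(t)t^2=O(\log P)$. This would force $S'(s^+)=o_{\mathbb P}(\sqrt{d_*})$, contradicting (B7).

Thus $Pf(t)\to\infty$, and (A1) gives the bound on $g(t)$ in (B5). For each large $P$, choose a noise vector satisfying both (B7) and (B1) at $s^+$, the latter with relative errors $o(1)$. At that point, $S'=(1+o(1))\,sS/(r^2g)$. So (B7) implies
$$
S(s^+)/s\ge c\sqrt{d_*}/(s^2\log P)\gg x .
$$
Equation (B6) now gives $\tau m=(1+o(1))S(s^+)$. Combining this with (B7) gives $m\le(1+o(1))M(s^+)$. Substituting (B1) proves (B4), and (B5) follows. ∎

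## Appendix C: Learning Rates

### 1. Proof of Theorem 1

(a) Put $u=\sqrt{\delta_P}$, and let $Z^\mu$ be the rows of $Z$. If $\Delta_\varepsilon\le u^2<V$, then $\hat w_\varepsilon\ne0$, so at least one constraint is active. Hence
$$
\max_\mu\big(|\xi^\mu|-u|Z^\mu|\big)\le\varepsilon\le\max_\mu\big(|\xi^\mu|+u|Z^\mu|\big).
$$
With $p_\pm=\mathbb P(|\xi^1|\pm u|Z^1|>\varepsilon)$, this event has probability
$$
(1-p_-)^P-(1-p_+)^P\le\min\{Pp_+,\ p_+/p_--1\}.
$$

Extend $f$ by $1$ to negative arguments. The Gaussian hazard bound $-f'(t)/f(t)\le t+1$ for $t\ge0$ gives
$$
|\log f(\varepsilon+v)-\log f(\varepsilon)|\le|v|(\varepsilon+|v|+1).
$$
Since $N$ is fixed and $u\sqrt{\log P}\to0$, dominated convergence gives $p_\pm/f(\varepsilon)\to1$ uniformly for $\varepsilon\le2\sqrt{\log P}$. For larger $\varepsilon$, monotonicity gives $Pp_+=O(1/P)$.

(b) As $\kappa\to0$, comparison with integrals gives $m\asymp\kappa^{-1/a}$ and
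$$
\frac dm\to\frac{\int_0^\infty(1+u^a)^{-2}du}{\int_0^\infty(1+u^a)^{-1}du}=1-\frac1a .
$$

For the upper bound, take $\kappa=\log^{-2}P$ and $Pf(t)=m$. Then $g(t)\sim1/\log P$ and $B=O(\log^{-2}P)$. So (B2) gives
$$
s_0^2\sim(1-1/a)/\log P,\qquad \tau_0\asymp s_0/\sqrt m .
$$
Proposition 1 applies with $s_1^2=c/\log P$ for any $c>1-1/a$.

For the lower bound, let $0<c<c'<1-1/a$ and $s^2=c'/\log P$. Then $\kappa_s\to0$ and $d_*\to\infty$. If $\Pi_P(c/\log P)$ stayed bounded away from zero along a subsequence, (B5) would give $c'\ge1-1/a$. This is a contradiction. ∎

### 2. Proof of Theorem 2

Theorem 1(a) covers $N<\infty$. Let $N=\infty$, and suppose that $\liminf\Pi_P(Ce_P)>0$. Put
$$
n=(P/\log P)^{2/3},\qquad\text{so that}\qquad Pe_P=n,\qquad e_P\log P=n^{-1/2}.
$$

Apply Proposition 2 with $s^2=4Ce_P$ and $\eta=1/2$. Its hypothesis holds because $\kappa_s\to0$ and $s^2\log P\to0$. By (B4) and (A2),
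$$
d\le\frac{2s^2m^2}{Pq(t)}\le8Ps^2\,\frac{f(t)}{g(t)}\le8Ps^2 .
$$
Together with (B5), this gives a constant $C_1$ and values $\kappa=\kappa_P\to0$ such that, for every large $P$,
$$
d\le C_1n,\qquad d/m\le C_1n^{-1/2}. \tag{C1}
$$

We show that (C1) prevents the tail variance $T(j)=\sum_{i>j}\lambda_i$ from tending to zero.

Let $k$ be the number of eigenvalues larger than $\kappa$. Then $k\to\infty$, and $k\le4d\le m/2$ for large $P$. For $i>k$, we have $\lambda_i/(2\kappa)\le a_i\le\lambda_i/\kappa$. Hence
$$
T(k)\ge\kappa(m-k)\ge\kappa m/2,\qquad \sum_{i>k}\lambda_i^2\le4\kappa^2d .
$$
For $J>k$, Cauchy–Schwarz gives
$$
\frac{T(k)-T(J)}{T(k)}\le\frac{4\sqrt{Jd}}m . \tag{C2}
$$

Given a large integer $J$, choose $P$ with $8C_1n\le J\le16C_1n$, and write $k(J)$ for the corresponding $k$. By (C1), the right side of (C2) is at most $4C_1\sqrt{J/(nd)}$. Using $d\ge k/4$, we obtain a constant $C_2$ with
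$$
k(J)\le J/2,\qquad T(J)\ge\Big(1-\frac{C_2}{\sqrt{k(J)}}\Big)\,T(k(J)). \tag{C3}
$$

Since $k(J)\to\infty$, there is $J_0$ such that (C3) holds with $C_2/\sqrt{k(J)}\le1/2$ for all $J\ge J_0$. Iterate $J\mapsto k(J)$ until the index falls below $J_0$. The indices are positive and at least halve at each step. Using $1-v\ge e^{-2v}$ on $[0,1/2]$, we get
$$
T(J)\ge T(J_0)\exp\Big(-2C_2\sum_{j\ge0}2^{-j/2}\Big)>0\qquad\text{for all }J\ge J_0 .
$$
This contradicts $\sum_i\lambda_i<\infty$. ∎

*The case $\varepsilon=0$.* Suppose that $\mathbb P(\Delta_0\le P^{-c}/4)$ stayed bounded away from zero for some $c>0$. Feasibility forces $N=\infty$. Then (B4) with $t=0$ and $s^2=P^{-c}$ gives $m\le2P$ and $d/m^2\le2P^{-1-c}$. Hence $k\le4d=o(m)$, so $k\le P/2$. Now (C2) with $J=P$ gives $T(P)\ge(1-6P^{-c/2})T(k)$. The same iteration yields a contradiction.

### 3. Proof of Theorem 3

We may assume that $\omega_P\le\log P$. Let $N_0$ be the original dimension. Given $N_j$, choose an integer $L_j\ge2N_j$ such that
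$$
\omega_P\ge(j+1)N_j\qquad\text{for all }P\ge L_j,
$$
and set $N_{j+1}=N_j+L_j^2$. Note that $N_{j+1}\le2L_j^2$.

With $n=(P/\log P)^{2/3}$, say that $P$ belongs to stage $j$ if $N_j\le n<N_{j+1}$. Each stage is finite, and every large $P$ belongs to one.

Give the $L_j^2$ coordinates $N_j<i\le N_{j+1}$ a common positive eigenvalue. Let these eigenvalues decrease so rapidly that $T(N_0)$ is as small as desired and $T(N_j)\le1/P$ for every $P$ in stage $j$.

For large $P$ in stage $j$, choose $\kappa$ and $t$ by
$$
m=\min(P,L_j)=Pf(t).
$$
Since $2N_j\le m\le N_j+T(N_j)/\kappa$, we have $\kappa\le1/P$. Therefore $B=O(1/P)$.

Among the $a_i$ with $i>N_j$, the largest value occurs $L_j^2$ times, so it is at most $m/L_j^2$. Thus
$$
d\le N_j+m^2/L_j^2\le N_j+1 .
$$
By (A1), both $g(t)d/m$ and $g(t)/m$ are at most a constant times
$$
\Gamma=\frac{N_j}{m\log(eP/m)} .
$$
There are two cases.

- If $P\le L_j$, then $\Gamma=N_j/P\le n/P=e_P$.
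- If $P>L_j$, then $m=L_j\ge\sqrt{n/2}$. The function $m\log(eP/m)$ increases on $(0,P]$, so
$$
\Gamma\le\frac{CN_j}{\sqrt n\log P}=CN_je_P\le\frac{C\omega_Pe_P}{j+1}.
$$

In both cases, the solution of (B2) satisfies $s_0^2+\tau_0^2=o(\omega_Pe_P)$. Moreover, $m\to\infty$ and
$$
\frac{s_0^2}{(\tau_0m)^2}\le\frac B{g(t)m}+\frac d{m^2}\to0 .
$$
Proposition 1 with $s_1^2=\omega_Pe_P$ proves the theorem. ∎

At $P=L_j$, we have $N_j\le\log P$, and $P$ belongs to stage $j$ when $j$ is large. The same argument then allows $s_1^2=\log^2P/P$. This is the fast subsequence mentioned in Sec. IV C.

## Appendix D: Comparison with Ridge Regression

### 1. Proof of Theorem 4(a)

Put $\zeta=P^{-1/12}$. Let $s_R$ be the infimum of all $s>0$ for which some $\kappa$ satisfies
$$
m\le(1+\zeta)P,\qquad s^2\ge B+(1-\zeta)\,r(s)^2\,d/P . \tag{D1}
$$
Taking $\kappa$ large shows that $s_R^2\le V$, so $s_R$ is bounded. We prove, for every fixed $\eta>0$, that
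$$
\inf_{\lambda>0}|b(w_\lambda)|\ge s_R-\eta\quad\text{w.h.p.}, \tag{D2}
$$
$$
\sup_\varepsilon\ \mathbb P\big(E_g(\hat w_\varepsilon)\le C_*r(s_R)^2+\eta\big)\to1. \tag{D3}
$$
These two statements imply the theorem after rescaling $\eta$.

*Proof of (D2).* Padding leaves $B$ unchanged and increases $m$ and $d$, so it cannot decrease $s_R$. We may therefore take $N=\infty$. We may also assume that $s_R>\eta$. Put
$$
s=s_R-\eta/2,\quad s_1=s_R-\eta,\quad x=P^{1/3},\quad \tau_1=r(s)\sqrt{(1-\zeta)/P},\quad s^+=s+x\tau_1 .
$$

Condition on $\big||\xi|-\sqrt P\big|\le x$, which holds w.h.p. Let $\mathcal C$ be the centered Euclidean ball of radius $\varrho$. Uniformly in $\varrho\ge0$ and in bounded $v\ge0$,
$$
S(v)=\big(r(v)\sqrt P-\varrho\big)_++O(x).
$$

As in (B6), choose $\kappa$ and $\tau$ with $s^2=B+\tau^2d$ and $\tau m=S(s^+)+xs$. Then $\tau m\le r(s)\sqrt P+O(x)$. If $\tau\ge\tau_1$, this gives $m\le(1+\zeta)P$ for large $P$, because $x=o(\zeta\sqrt P)$. Then $s$ would satisfy (D1), contrary to $s<s_R$.

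Hence $\tau<\tau_1$, and (A3) holds. By convexity of $r$,
$$
\frac s\tau(s-s_1)\ge\Big(1+\frac\zeta2\Big)\sqrt P\,\frac{s}{r(s)}(s-s_1)\ge\sqrt P\,\big(r(s)-r(s_1)\big)+c\,\zeta\sqrt P .
$$
For large $P$, the right side exceeds $S(s^+)-S(s_1)+3xs$. So (A4) holds.

Each $w_\lambda$ has minimum norm among the vectors whose residual norm is at most its own. That residual norm is at most the norm of the label vector, which is $O(\sqrt P)$ w.h.p. Apply Lemma 1 on a grid of $O(\sqrt P/x)$ radii with spacing $xs/4$. The last assertion of the lemma covers all intermediate radii. The total failure probability is $O(\sqrt P/x^3)\to0$, which proves (D2).

*Proof of (D3).* Choose $\kappa$ satisfying (D1) with $s=s_R+o(1)$. Then
$$
1+B\le r(s_R)^2(1-d/P)+o(1). \tag{D4}
$$
It suffices to treat subsequences along which $m/P\to p\in[0,1]$ and $d/m\to\rho\in[0,1]$.

If $p>0$, define $t$ by $f(t)=p$. By (D4), $f(t)\rho<1$. Hence $g(t)\rho<1$, because $g(t)<1$ unless $t=0$, where $f=g$. The solution of (B2) satisfies
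$$
r(s_0)^2\le r(s_R)^2\,\frac{1-f(t)\rho}{1-g(t)\rho}+o(1)\le C_*\,r(s_R)^2+o(1).
$$
The last step holds because the ratio is nondecreasing in $\rho$ by (A2), and equals $1$ when $t=0$.

If $p=0$, decrease $\kappa$ if necessary so that $m\to\infty$ while $m/P\to0$. This is possible because $N\to\infty$, and it does not increase $B$. Define $t$ by
$$
Pq(t)=\max\{m\,g(f^{-1}(m/P)),\ \sqrt m\}.
$$
Then $m\le Pf(t)$ and $Pq(t)/m\to0$. The solution of (B2) satisfies
$$
r(s_0)^2=1+B+o(1)\le r(s_R)^2+o(1).
$$

In both cases, $s_0$ is bounded, $\tau_0\to0$ and $\tau_0m\to\infty$. Proposition 1, with $s_1-s_0$ a sufficiently small positive constant, proves (D3). ∎

### 2. Proof of Theorem 4(b)

As $\lambda\downarrow0$, ridge regression converges to least squares. Its excess error has the law of $\chi^2_N/\chi^2_{P-N+1}$, with independent numerator and denominator. Hence
$$
\inf_{\lambda>0}E_g(w_\lambda)\le\frac1{1-f(t_*)}+o_{\mathbb P}(1).
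$$

Fix $s>0$ with $s^2/r(s)^2<g(t_*)$, and fix $\eta'\in(0,1)$. We claim that, for large $V$,
$$
\sup_\varepsilon\ \mathbb P\big(\Delta_\varepsilon<(1-\eta')^2s^2\big)\to0 .
$$
Suppose that this fails along a subsequence. Pad the model as in Appendix A.4, with $\theta_P$ small enough that the probability stays bounded away from zero.

Put $\nu=s/\sqrt V<1$. If $B\le s^2$, the common value of $a_1,\dots,a_N$ is at least $1-\nu$. The appended coordinates contribute at most
$$
\sum_{i>N}\min(\lambda_i/\kappa,\ \kappa/\lambda_i)\le4
$$
to $m-d$. Thus, for all $\kappa\le\kappa_s$,
$$
m\ge(1-\nu)N,\qquad d\ge(1-\nu)^2N,\qquad d/m\ge1-\nu-o(1).
$$

Proposition 2 therefore applies. It gives $t$ with
$$
f(t)\ge(1-\nu)f(t_*)-o(1),\qquad s^2/r(s)^2\ge(1-\nu)g(t)-o(1).
$$
Both $f$ and $g$ are continuous and strictly decreasing. For small $\nu$, these inequalities contradict $s^2/r(s)^2<g(t_*)$. This proves the claim.

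Finally, choose $r(s)^2$ close to $1/(1-g(t_*))$ and $\eta'$ small. The ratio of the two errors then exceeds
$$
\frac{1-f(t_*)}{1-g(t_*)}-\eta=C_*-\eta
$$
w.h.p., uniformly over deterministic $\varepsilon$. ∎

### 3. The ridge rate

Fix a model and take $\lambda=\sqrt P$. Put
$$
\hat\Sigma=\frac1P\sum_\mu\psi^\mu\otimes\psi^\mu,\qquad u=\frac1P\sum_\mu\xi^\mu\psi^\mu-P^{-1/2}w_* .
$$
Since $\sum_i\lambda_i<\infty$, second moments give $|u|+\|\hat\Sigma-\Sigma\|_{\rm HS}=O_{\mathbb P}(P^{-1/2})$.

The error $v=w_\lambda-w_*$ equals $(\hat\Sigma+P^{-1/2}I)^{-1}u$, so $|v|=O_{\mathbb P}(1)$. Therefore
$$
v\cdot\Sigma v\le v\cdot u+\|\hat\Sigma-\Sigma\|_{\rm HS}\,|v|^2=O_{\mathbb P}(P^{-1/2}).
$$
∎
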